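# The sharp Hölder exponent for a derivative-free descent method for semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proposed a merit function and a derivative-free descent method for the semidefinite complementarity problem (SDCP), and proved convergence for continuously differentiable monotone mappings. In this paper, we determine the Hölder regularity that the method needs. Assuming either monotonicity and strict feasibility, or strong monotonicity, we prove global convergence and a sublinear rate for every local Hölder exponent greater than $1/3$. For matrices of order at least two, this threshold is sharp: there is a strongly monotone, locally $1/3$-Hölder mapping for which the method converges to a non-solution from an open set of starting points. Moreover, the threshold cannot be lowered by using another locally Lipschitz function of $(x,F(x))$ as the merit function. For each such function, some strongly monotone, locally $1/3$-Hölder problem has a non-solution with no descent direction at all.

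**Key Words:** Semidefinite complementarity problem, merit function, derivative-free descent method, Hölder continuity, monotone mapping.

## 1. Introduction

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices with inner product $\langle x,y\rangle:=\mathrm{tr}[xy]$, and let $\mathcal K$ be the positive semidefinite cone. Given $F:\mathcal S\to\mathcal S$, the SDCP asks for $x\in\mathcal S$ such that

$$x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0 .$$

On diagonal matrices, it is the nonlinear complementarity problem (NCP). Building on the work of Tseng [10], Yamashita and Fukushima [13] introduced the merit function $f(x):=\Psi(x,F(x))$, where

$$\Psi(a,b):=\psi(\langle a,b\rangle)+\phi(a,b),\qquad \psi(t):=\tfrac14\max\{0,t\}^4,\qquad \phi(a,b):=\tfrac12\|(a^2+b^2)^{1/2}-a-b\|^2 .$$

They minimize $f$ by backtracking along the direction

$$d(x):=-\nabla_b\Psi(x,F(x)).$$

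A feature of $f$ is that its error bound requires no Lipschitz continuity of $F$, and a feature of the method is that it never evaluates a derivative of $F$. Its convergence theorem nevertheless assumes that $F$ is continuously differentiable. This raises the question of how rough $F$ may be. Non-Lipschitz monotone mappings arise, for example, as gradients of the regularizers $\mathrm{tr}\,|x|^{1+\alpha}$ with $0<\alpha<1$.

For the NCP, a method of this type was analyzed by Geiger and Kanzow [4] for continuously differentiable mappings. Jiang [5] extended the stationarity results to directionally differentiable mappings. Fischer [3] proved convergence for locally Lipschitz monotone mappings, and Tawhid [9] considered H-differentiable mappings. More recently, Li, Meng and Yang [6] studied descent on the D-gap function for locally Lipschitz mappings. Each of these hypotheses implies $F(x+th)-F(x)=O(t)$ along every ray. Projection methods need only continuity [8], but they do not descend on such a merit function. To our knowledge, the regularity needed for descent has not been determined.

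If $F$ is $\alpha$-Hölder, a step of length $t$ gains a term of order $t$ in $f$ and risks a loss of order $\|F(x+td)-F(x)\|^2=O(t^{2\alpha})$. This suggests the threshold $1/2$. We show that the true threshold is $1/3$. The reason is that a rejected trial step certifies that the monotonicity gap between its endpoints is small. A monotone mapping is nearly affine along such a segment, so each rejection improves the behavior of $F$ at the next trial point. Above the exponent $1/3$, this improvement eventually forces acceptance.

Our results are the following.

- If $F$ is monotone and its modulus of continuity on bounded sets is $o(\delta^{1/3})$, then $f$ has a negative lower directional derivative along $d(x)$ at every non-solution (Theorem 3.1). Under strict feasibility or strong monotonicity, the method then converges globally (Theorem 4.1), with an explicit rate for Hölder exponents above $1/3$ (Theorem 4.2).
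- For $n\ge2$, both the descent property and global convergence fail at the exponent $1/3$, even for gradients of strongly convex functions (Theorems 5.1 and 5.2). The failure of descent occurs for every locally Lipschitz merit function depending on $(x,F(x))$, and in every direction.

Section 2 collects basic estimates. Section 3 analyzes the line search, and Section 4 treats convergence. Section 5 contains the counterexamples, and Section 6 gives some final remarks.

## 2. Basic properties

In this section, we prepare estimates for $\Psi$ and for monotone mappings. The norm is the Frobenius norm, $(t)_+:=\max\{0,t\}$, and $[\cdot]_+$ is the projection onto $\mathcal K$.

**Definition 2.1.**

**(a)** *$F$ is monotone if $\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2$ for all $x,y$ with $\mu=0$, and strongly monotone if this holds with some $\mu>0$.*

**(b)** *The SDCP is strictly feasible if $\hat x$ and $F(\hat x)$ are positive definite for some $\hat x$.*

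**(c)** *For a bounded set $B\subset\mathcal S$, let*
$$\omega_B(\delta):=\sup\{\|F(y)-F(z)\|\mid y,z\in B,\ \|y-z\|\le\delta\}.$$
*$F$ is locally $\alpha$-Hölder if, for every bounded $B$, there is an $H$ with $\omega_B(\delta)\le H\delta^\alpha$ for all $\delta>0$.*

The following condition holds whenever $F$ is locally $\alpha$-Hölder with $\alpha>1/3$.

**Condition 1.** $F$ is continuous and, for every bounded set $B$, $\omega_B(\delta)=o(\delta^{1/3})$ as $\delta\downarrow0$.

We use the following known facts. Parts (a)–(c) are in [13, Lemmas 2.1, 2.3 and 2.5], where some of them are taken from [10]. Part (d) is due to Sim, Sun and Ralph [7].

**Lemma 2.1** *Let $a,b\in\mathcal S$, $c:=(a^2+b^2)^{1/2}$ and $w:=c-a-b$.*

**(a)** *$\phi(a,b)=0$ if and only if $a,b\in\mathcal K$ and $\langle a,b\rangle=0$.*

**(b)** *$\phi$ is differentiable, and $\langle a,\nabla_a\phi\rangle+\langle b,\nabla_b\phi\rangle=\|w\|^2$. There is a $g\in\mathcal S$ with $cg+gc=w$ and $\langle\nabla_a\phi,\nabla_b\phi\rangle\ge\|wg\|^2$.*

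**(c)** *$4\phi(a,b)\ge\|[-a]_+\|^2+\|[-b]_+\|^2$.*

**(d)** *$\nabla\phi$ is Lipschitz continuous.* □

In particular, the zeros of $f$ are exactly the solutions of the SDCP, and $\nabla\Psi$ is Lipschitz on bounded sets. For scalar matrices, a direct calculation gives

$$\nabla_b\Psi(\xi I,\zeta I)=\Big\{\Big(\frac{\zeta}{c}-1\Big)(c-\xi-\zeta)+\xi\,(n\xi\zeta)_+^3\Big\}I,\qquad c:=\sqrt{\xi^2+\zeta^2}>0. \tag{1}$$

**Lemma 2.2** *On every bounded subset of $\mathcal S\times\mathcal S$, there is a constant $C>0$ such that*

$$\Psi^2\le C\langle\nabla_a\Psi,\nabla_b\Psi\rangle,\qquad \|\nabla_b\Psi\|^2\le C\Psi .$$

**Proof.** Put $s:=\langle a,b\rangle$. By Lemma 2.1 (b),

$$\langle\nabla_a\Psi,\nabla_b\Psi\rangle=(s)_+^7+(s)_+^3\|w\|^2+\langle\nabla_a\phi,\nabla_b\phi\rangle\ge\|wg\|^2 .$$

Moreover,
$$\phi=\tfrac12\mathrm{tr}[w(cg+gc)]=\mathrm{tr}[cgw]\le\|c\|\,\|wg\|.$$
Since $2s=\|c-w\|^2-\|c\|^2$, the ratio $|s|/\|w\|$ is bounded on bounded sets, with $s=0$ when $w=0$. Hence $\Psi$ is at most a constant times $\phi$, and the first inequality follows.

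Let $L>0$ bound both $\|\nabla\Psi\|$ and the Lipschitz constant of $\nabla\Psi$ on a ball containing the unit neighborhood of the given set. For $z$ in that set,

$$0\le\Psi(z-\nabla\Psi(z)/L)\le\Psi(z)-\|\nabla\Psi(z)\|^2/(2L),$$

which gives the second inequality. □

The next lemma is the boundedness part of [13, Theorem 4.1 and Corollary 4.2]. We include the argument to show that it needs no differentiability.

**Lemma 2.3** *Suppose either that $F$ is monotone and the SDCP is strictly feasible, or that $F$ is strongly monotone. Then the level sets of $f$ are bounded.*

**Proof.** Let $f(x)\le\gamma$. Then $\langle x,F(x)\rangle\le(4\gamma)^{1/4}$. By Lemma 2.1 (c), both $x+2\sqrt\gamma I$ and $F(x)+2\sqrt\gamma I$ belong to $\mathcal K$. In the first case, monotonicity gives

$$\langle x,F(\hat x)\rangle\le(4\gamma)^{1/4}+\langle\hat x,F(\hat x)\rangle+2\sqrt\gamma\,\mathrm{tr}[\hat x].$$

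Since $F(\hat x)$ is positive definite, this bounds $x+2\sqrt\gamma I$. In the second case, $\mu\|x\|^2\le(4\gamma)^{1/4}+\|x\|\,\|F(0)\|$. □

For a convex function with an $\alpha$-Hölder gradient $F$, a known cocoercivity inequality bounds $\|F(x+h)-F(x)\|$ by a power of $\langle h,F(x+h)-F(x)\rangle$; see [1, Chapter 18]. No such bound holds for general monotone mappings, as skew-symmetric linear mappings show. However, the deviation from linear interpolation can still be bounded. The first step of the proof below is the two-point case of the transportation formula of Burachik, Sagastizábal and Svaiter [2].

**Lemma 2.4** *Let $F$ be monotone, $x,h\in\mathcal S$, $\beta\in(0,1)$ and $\delta>0$. If a bounded set $B$ contains the closed ball of radius $\delta$ about $x+\beta h$, then*

$$\|F(x+\beta h)-(1-\beta)F(x)-\beta F(x+h)\|\le\omega_B(\delta)+\frac{\langle h,F(x+h)-F(x)\rangle}{4\delta}.$$

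**Proof.** Put $\bar F:=(1-\beta)F(x)+\beta F(x+h)$. For a unit vector $e\in\mathcal S$, let $z:=x+\beta h+\delta e$. By monotonicity,

$$\langle F(z)-F(x),\beta h+\delta e\rangle\ge0,\qquad \langle F(z)-F(x+h),-(1-\beta)h+\delta e\rangle\ge0 .$$

Adding these inequalities with weights $1-\beta$ and $\beta$, we obtain

$$\delta\langle\bar F-F(z),e\rangle\le\beta(1-\beta)\langle h,F(x+h)-F(x)\rangle .$$

Now use $\|F(z)-F(x+\beta h)\|\le\omega_B(\delta)$ and $\beta(1-\beta)\le1/4$, and maximize over $e$. □

## 3. Descent property

In this section, we show that backtracking along $d(x)$ succeeds under Condition 1. Throughout, $F$ is continuous and monotone, and $\beta\in(0,1)$ and $\sigma\in(0,1/2)$ are fixed.

Let $X\subset\mathcal S$ be compact. Choose a closed ball $B$ containing every point within distance one of
$$\{x+td(x)\mid x\in X,\ 0\le t\le1\},$$
and write $\omega:=\omega_B$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $F$, $X$, $\beta$ and $\sigma$, but not on $x\in X$ or on the steplength.

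For $x\in X$ with $f(x)>0$, put $d:=d(x)$ and

$$p(x):=\langle\nabla_a\Psi(x,F(x)),\nabla_b\Psi(x,F(x))\rangle,$$
$$\Delta(t):=F(x+td)-F(x),\qquad \eta(t):=t\sqrt{f(x)}+\|\Delta(t)\| .$$

Lemma 2.2 gives $p(x)\ge cf(x)^2$ and $\|d\|\le C\sqrt{f(x)}$. We call $t\in(0,1]$ *good* at $x$ if

$$f(x+td)\le f(x)-\tfrac12tp(x)-\sigma t^2f(x), \tag{2}$$

and *bad* otherwise.

**Lemma 3.1** *There is a constant $C_1$ such that, for all $x\in X$ with $f(x)>0$, we have $\eta\le C_1$ on $(0,1]$, and every bad $t$ satisfies*

$$tf(x)^2\le C_1\eta(t)^2, \tag{3}$$

$$\eta(\beta t)\le\beta\eta(t)+\omega(\delta)+\frac{C_1t\,\eta(t)^2}{\delta}\qquad\text{for all }\delta\in(0,1]. \tag{4}$$

**Proof.** The bound on $\eta$ follows from compactness. Since $\nabla\Psi$ is Lipschitz on bounded sets and $\nabla_b\Psi(x,F(x))=-d$, we have

$$f(x+td)\le f(x)-tp(x)-\langle d,\Delta(t)\rangle+C\big(t^2\|d\|^2+\|\Delta(t)\|^2\big).$$

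If $t$ is bad, it follows that

$$\tfrac12tp(x)+\langle d,\Delta(t)\rangle\le C\eta(t)^2 .$$

Both terms on the left are nonnegative, the second by monotonicity. The bound on the first term gives (3). The bound on the second, together with Lemma 2.4 for $h=td$, gives

$$\|\Delta(\beta t)-\beta\Delta(t)\|\le\omega(\delta)+Ct\eta(t)^2/\delta ,$$

which implies (4). □

By (3), $\eta(t)$ is at least of order $t^{1/2}$ along bad steps. The key lemma uses (4) to show that a long run of bad steps makes $\eta(t)$ decrease faster than this.

**Lemma 3.2** *Suppose that Condition 1 holds. For every $\epsilon>0$ and every integer $j\ge0$, there is an integer $M\ge j$ such that, at every $x\in X$ with $f(x)\ge\epsilon$, at least one of $\beta^j,\dots,\beta^M$ is good.*

**Proof.** Put $\kappa:=(\beta^{3/4}-\beta)/2>0$. By Condition 1, there is a $\delta_0\in(0,1]$ such that

$$\omega(\delta)\le\kappa\,(\kappa\epsilon^2/C_1^2)^{1/3}\,\delta^{1/3}\qquad\text{for }0<\delta\le\delta_0 .$$

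Let $t\le\kappa\delta_0/C_1^2$ be bad, and choose $\delta:=C_1t\eta(t)/\kappa$. Then $0<\delta\le\delta_0$, and the last term of (4) equals $\kappa\eta(t)$. By (3),

$$\delta\le\frac{C_1^2\,\eta(t)^3}{\kappa\epsilon^2},$$

so that $\omega(\delta)\le\kappa\eta(t)$. Thus (4) yields

$$\eta(\beta t)\le\beta^{3/4}\eta(t). \tag{5}$$

Fix $i\ge j$ with $\beta^i\le\kappa\delta_0/C_1^2$. If $\beta^i,\dots,\beta^M$ are all bad, then (3) and (5) give

$$\epsilon^2\beta^M\le C_1\eta(\beta^M)^2\le C_1^3\beta^{3(M-i)/2}.$$

This is false for a sufficiently large $M$, which can be chosen independently of $x$. □

We obtain a nonsmooth counterpart of [13, Theorem 3.2 and Lemma 5.1].

**Theorem 3.1** *Let $F$ be monotone and satisfy Condition 1. If $x$ is not a solution of the SDCP, then*

$$\liminf_{t\downarrow0}\frac{f(x+td(x))-f(x)}{t}\le-\tfrac12p(x)<0 .$$

**Proof.** Apply Lemma 3.2 with $X=\{x\}$ and $\epsilon=f(x)$. Since $j$ is arbitrary, there are arbitrarily small steplengths satisfying (2). □

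The theorem does not assert that every small step decreases $f$. For backtracking, Lemma 3.2 is enough.

## 4. Global convergence and rate of convergence

In this section, we apply the preceding estimates to [13, Algorithm 5.1], with its stopping tolerance set to zero.

**Algorithm 4.1**

(S0) Choose $x^0\in\mathcal S$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. Set $k:=0$.

(S1) Stop if $f(x^k)=0$.

(S2) Let $t_k:=\beta^{m_k}$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$f(x^k+td(x^k))\le(1-\sigma t^2)f(x^k). \tag{6}$$

(S3) Set $x^{k+1}:=x^k+t_kd(x^k)$, increase $k$ by one, and return to (S1).

**Theorem 4.1** *Let $F$ satisfy Condition 1. Suppose either that $F$ is monotone and the SDCP is strictly feasible, or that $F$ is strongly monotone. Then every line search in Algorithm 4.1 terminates. Unless the algorithm stops at a solution, $\{x^k\}$ is bounded, $f(x^k)\to0$, and every accumulation point solves the SDCP.*

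**Proof.** By Lemma 2.3, $X:=\{x\mid f(x)\le f(x^0)\}$ is compact, and (6) keeps the iterates in $X$. Every good step satisfies (6), so each line search terminates by Lemma 3.2.

Suppose that $f(x^k)\ge\epsilon>0$ for all $k$. Lemma 3.2 with $j=0$ gives $t_k\ge\beta^M$ for all $k$. Then $f(x^{k+1})\le(1-\sigma\beta^{2M})f(x^k)$, a contradiction. Hence the decreasing sequence $\{f(x^k)\}$ tends to zero. The last assertion follows from the continuity of $f$. □

Next we estimate the rate of convergence. Linear rates are known for modified search directions under strong monotonicity; see, for example, [12]. Here the direction is unchanged, and $F$ need be neither Lipschitz nor strongly monotone.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $F$ be locally $\alpha$-Hölder with $1/3<\alpha\le1$ and $\alpha\ne1/2$. Then*

$$f(x^k)=O(k^{-\rho}),\qquad \rho:=\begin{cases}\dfrac{3\alpha-1}{4(1-\alpha)}&\text{if }1/3<\alpha<1/2,\\[2mm] \alpha/2&\text{if }1/2<\alpha\le1.\end{cases}$$

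*If $\alpha=1/2$, the estimate holds for every $\rho<1/4$.*

**Proof.** The case $\alpha=1/2$ follows by using smaller Hölder exponents. For the other cases, let $X$ be as in the preceding proof and put $\theta:=1/(2\rho)$. We claim that

$$t_k\ge cf(x^k)^\theta. \tag{7}$$

This is clear if $m_k=0$, since $f$ is bounded on $X$. Otherwise, put
$$x:=x^k,\qquad r:=\sqrt{f(x)},\qquad m:=m_k-1,\qquad q_i:=\eta(\beta^i)/\beta^i.$$
The steps $1,\beta,\dots,\beta^m$ are bad. By (3) and Hölder continuity,

$$r^4\le C_1\beta^mq_m^2,\qquad q_i\le Cr^\alpha\beta^{-i(1-\alpha)}. \tag{8}$$

If $\alpha=1$, these inequalities give $\beta^m\ge cr^2$, which proves (7).

Let $\alpha<1$, and put
$$\nu:=\frac{1-\alpha}{1+\alpha},\qquad \gamma:=\frac{2\alpha-1}{1+\alpha}.$$
Taking $t=\beta^i$ and $\delta=(t\eta(t)^2/C_1^2)^{1/(1+\alpha)}\le1$ in (4), we get
$$q_{i+1}\le q_i+C\beta^{i\gamma}q_i^{1-\nu}\qquad(i\le m).$$
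By the concavity of $q\mapsto q^\nu$,

$$q_{i+1}^\nu\le q_i^\nu+C\beta^{i\gamma}\qquad(i\le m). \tag{9}$$

First let $\alpha<1/2$. Then $\gamma<0$ and $q_0\le C$, so summing (9) gives $q_m\le C\beta^{m\gamma/\nu}$. By (8),
$$r^4\le C\beta^{m(3\alpha-1)/(1-\alpha)},$$
which proves (7).

Next let $\alpha>1/2$, and let $j$ be the smallest nonnegative integer with $\beta^j\le r^{(1-\alpha)/\alpha}$. Since $r$ is bounded, we also have $\beta^j\ge cr^{(1-\alpha)/\alpha}$. Hence (8) gives
$$q_i\le Cr^{(2\alpha-1)/\alpha}\qquad(i\le j).$$
If $m>j$, summing (9) with $\gamma>0$ gives

$$q_m^\nu\le q_j^\nu+C\beta^{j\gamma}\le Cr^{\nu(2\alpha-1)/\alpha}.$$

Thus $q_m\le Cr^{(2\alpha-1)/\alpha}$ for either ordering of $m$ and $j$. Now (8) yields $\beta^m\ge cr^{2/\alpha}$, which proves (7).

Finally, (6) and (7) imply $f(x^{k+1})\le(1-cf(x^k)^{2\theta})f(x^k)$. Therefore $f(x^{k+1})^{-2\theta}\ge f(x^k)^{-2\theta}+2\theta c$, and the result follows by summation. □

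The rate for $\alpha=1$ is attained even by a strongly monotone affine mapping.

**Example 4.1** Let $F(x)=x+I$ and $x^0=\xi_0I$, with $\xi_0>0$ small. By (1),
$$d(\xi I)=(-\xi^3/2+O(\xi^4))I\qquad\text{as }\xi\downarrow0.$$
Moreover, $f(\xi I)=n\xi^2/2+O(\xi^3)$, and its derivative in $\xi$ is $O(\xi)$. Hence $x^k=\xi_kI$ with $0<\xi_{k+1}<\xi_k$. The test (6) gives $ct_k^2\xi_k^2\le Ct_k\xi_k^4$, so $t_k\le C\xi_k^2$ and $\xi_{k+1}\ge\xi_k-C\xi_k^5$. It follows that $\xi_k^{-4}=O(k)$, that is, $f(x^k)\ge ck^{-1/2}$ for $k\ge1$. □

## 5. Sharpness of the exponent 1/3

In this section, we show that $o(\delta^{1/3})$ cannot be replaced by $O(\delta^{1/3})$ in Condition 1. Both constructions use a convex penalty for crossing a curve of the form $u=s^{3/2}$.

First we consider a general merit function $\Gamma(x,F(x))$. The assumptions below hold for $\Psi$, and also for the functions that define the squared Fischer–Burmeister function, the implicit Lagrangian and the regularized gap function in [10]. The construction is in the spirit of Peano's classical example of a point that is a minimizer along every line.

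**Theorem 5.1** *Let $n\ge2$. Let $\Gamma$ be locally Lipschitz on $\mathrm{int}\,\mathcal K\times\mathcal S$, with $\Gamma(I,0)=0$ and $\Gamma(I,b)>0$ for $b\ne0$. Then there is a strongly convex function with a locally $1/3$-Hölder gradient $F$ such that $I$ is not a solution of the SDCP, but*

$$\liminf_{t\downarrow0}\frac{\Gamma(I+th,F(I+th))-\Gamma(I,F(I))}{t}>0\qquad\text{for every }h\in\mathcal S\setminus\{0\}.$$

**Proof.** Choose $0<\epsilon<\min_{\|b\|=1}\Gamma(I,b)^2$, and let $\bar b$ minimize $\Gamma(I,b)^2-\epsilon\|b\|$ over $\|b\|\le1$. Since $\Gamma(I,b)^2=O(\|b\|^2)$, the minimum is negative, and so $0<\|\bar b\|<1$. Hence there is an $L$ such that, for $(a,b)$ near $(I,\bar b)$,

$$\Gamma(a,b)^2\ge\Gamma(I,\bar b)^2+\epsilon(\|b\|-\|\bar b\|)-L\|a-I\| . \tag{10}$$

Put $e:=\bar b/\|\bar b\|$, and choose a unit vector $v\in\mathcal S$ orthogonal to $e$. For $y\in\mathcal S$, define

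$$s(y):=\langle e,y\rangle,\qquad w(y):=y-s(y)e,\qquad A(y):=(|s(y)|^{3/2}-\langle v,y\rangle)_+,$$

$$W(y):=\tfrac34A(y)^{4/3}+\tfrac34\|w(y)\|^{4/3}.$$

The function $W$ is convex and continuously differentiable, with

$$\nabla W=A^{1/3}\big(\tfrac32\,\mathrm{sgn}(s)|s|^{1/2}e-v\big)+\|w\|^{-2/3}w ,$$

where the last term is zero at $w=0$. This gradient is locally $1/3$-Hölder. Choose $K>0$ with $\epsilon(K^2-3K-2)>2L$, and set

$$F(x):=\bar b+(x-I)+K\nabla W(x-I).$$

Then $F$ is the gradient of a strongly convex function. Since $I$ is positive definite and $F(I)=\bar b\ne0$, the point $I$ is not a solution.

We may assume $\|h\|=1$. Write $F(I+th)-\bar b=P(t)e+Q(t)$ with $Q(t)$ orthogonal to $e$. Then

$$N(t):=\|F(I+th)\|^2-\|\bar b\|^2\ge\|Q(t)\|^2-2|P(t)| .$$

If $h=\pm e$, then $|P(t)|=(1+3K/2)t$ and $Q(t)=-Kt^{1/2}v$. Hence $N(t)\ge(K^2-3K-2)t$.

If $w(h)\ne0$, then $A(th)=O(t)$, and so $P(t)=O(t^{5/6})$. For small $t$, we have $A(th)^{1/3}\langle v,h\rangle\le0$, because $A(th)$ vanishes for small $t$ when $\langle v,h\rangle>0$. Consequently,
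$$\langle Q(t),w(h)\rangle\ge Kt^{1/3}\|w(h)\|^{4/3}.$$
Thus $\|Q(t)\|^2\ge K^2t^{2/3}\|w(h)\|^{2/3}$, and $N(t)/t\to\infty$.

In both cases, for small $t>0$,
$$\|F(I+th)\|-\|\bar b\|\ge N(t)/2\ge(K^2-3K-2)t/2.$$
By (10), the assertion holds with $\Gamma^2$ in place of $\Gamma$. Since $\Gamma(I,\bar b)>0$, it also holds for $\Gamma$. □

Theorem 5.1 leaves open the possibility that Algorithm 4.1 avoids such points. The next theorem shows that it can converge to a non-solution although all of its line searches terminate. Such jamming is well known for steepest descent on nondifferentiable convex functions [11]. Here it occurs for a strongly convex, continuously differentiable objective.

**Theorem 5.2** *Let $n\ge2$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$.*

**(a)** *There are a strongly convex function with a locally $1/3$-Hölder gradient $F$, and a starting point, for which Algorithm 4.1 generates an infinite sequence converging to a non-solution.*

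**(b)** *There is a strongly monotone, locally $1/3$-Hölder mapping for which the same happens from every point of a nonempty open subset of $\mathcal S$.*

**Proof.** Fix $\lambda\in(1,1/\beta)$, and choose $K\ge16n$ such that

$$K^2(1/\beta-\lambda)>50n\lambda. \tag{11}$$

Put $\tau(x):=\mathrm{tr}[x]/n$ and $E:=\mathrm{diag}[1,-1,0,\dots,0]$. Let $F$ be the gradient of the strongly convex function

$$\tfrac12\|x\|^2-\mathrm{tr}[x]+\tfrac34K\big((\tau(x))_+^{3/2}-\langle E,x\rangle\big)_+^{4/3}.$$

Explicitly,

$$F(x)=x-I+K\big((\tau(x))_+^{3/2}-\langle E,x\rangle\big)_+^{1/3}\Big(\frac3{2n}(\tau(x))_+^{1/2}I-E\Big).$$

This mapping is locally $1/3$-Hölder. The origin is not a solution, since $F(0)=-I$, and we have $f(0)=2n$.

*Step 1: values of $f$ on the scalar matrices.* We first show that

$$f(\xi I)\ge2n+\min\{K^2\xi/4,\,1\}\qquad(\xi\ge0). \tag{12}$$

For $\xi\ge0$,
$$F(\xi I)=\Big\{\Big(1+\frac{3K}{2n}\Big)\xi-1\Big\}I-K\xi^{1/2}E.$$
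Denote its diagonal entries by $b_i$, and put $z_i:=-b_i-\xi/2$. Since $\sqrt{\xi^2+b_i^2}-\xi-b_i\ge2z_i$, we have $f(\xi I)\ge2\sum_i(z_i)_+^2$. With $K':=3/2+3K/(2n)\le K$,

$$\sum_iz_i=n-nK'\xi,\qquad z_1=1-K'\xi+K\xi^{1/2}.$$

If $\xi\le1/4$, then $z_1-1\ge K\xi^{1/2}/2$. Using $(z_1)_+^2=2z_1-1+(z_1-1)^2$ and $(z_i)_+^2\ge2z_i-1$ for $i\ge2$, we obtain

$$f(\xi I)\ge2n-4nK\xi+K^2\xi/2\ge2n+K^2\xi/4 .$$

If $\xi\ge1/4$, then $\langle\xi I,F(\xi I)\rangle\ge21n/16$, so $f(\xi I)\ge(21n/16)^4/4\ge2n+1$. This proves (12).

For $\xi\le0$, we have $F(\xi I)=(\xi-1)I$. By (1), $d(\xi I)=D(\xi)I$, where $D$ is continuous and $D(0)=4$. A direct expansion gives

$$f(\xi I)=2n-6n\xi+O(\xi^2)\qquad(\xi\uparrow0). \tag{13}$$

*Step 2: proof of (a).* Choose an integer $\ell\ge1$ with $\beta^\ell\lambda<\lambda-1$, and put $\lambda_0:=1+\beta^\ell/2<\lambda$. Define

$$J_m:=[-4\lambda\beta^m,\,-4\lambda_0\beta^m],\qquad T_m(\xi):=\xi+\beta^mD(\xi).$$

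Uniformly on $J_m$, we have $T_m(\xi)=\xi+4\beta^m+o(\beta^m)$ as $m\to\infty$. In particular, the endpoints of $J_m$ are mapped to
$$-4(\lambda-1)\beta^m+o(\beta^m)\qquad\text{and}\qquad-2\beta^{m+\ell}+o(\beta^m).$$
For all large $m$, it follows that $T_m<0$ on $J_m$ and, by continuity, that

$$T_m(J_m)\supseteq J_{m+\ell}. \tag{14}$$

We claim that, for all large $m$ and all $\xi\in J_m$, the line search at $\xi I$ selects $\beta^m$. By (13),
$$f(T_m(\xi)I)-f(\xi I)=-24n\beta^m+o(\beta^m),$$
so $\beta^m$ satisfies (6) strictly. For $0\le j<m$, we have
$$\xi+\beta^jD(\xi)\ge2(1/\beta-\lambda)\beta^m.$$
Hence (11), (12) and (13) give

$$f\big((\xi+\beta^jD(\xi))I\big)>2n+25n\lambda\beta^m\ge f(\xi I),$$

and $\beta^j$ violates (6) strictly. This proves the claim.

Fix a sufficiently large $m$. Consider the set of $\xi_0\in J_m$ for which the recursion $\xi_{i+1}=T_{m+i\ell}(\xi_i)$ satisfies $\xi_i\in J_{m+i\ell}$ for all $i\le k$. These sets are compact, decrease with $k$, and are nonempty by (14). Take $\xi_0$ in their intersection. From $x^0:=\xi_0I$, the algorithm generates $x^k=\xi_kI\to0$, which proves (a).

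*Step 3: proof of (b).* We modify $F$ near $x^0$ so that the first iteration maps an open set to $x^1$. Put $t_0:=\beta^m$.

The function $\Psi$ is twice continuously differentiable near $(0,-I)$. Since $\Psi(0,b)=2\|b\|^2$ for negative definite $b$, we have $\nabla^2_{bb}\Psi(0,-I)=4\,\mathrm{Id}$. For large $m$, the implicit function theorem therefore provides a continuously differentiable mapping $G$ near $x^0$ such that

$$t_0\nabla_b\Psi(x,G(x))=x-x^1,\qquad G(x^0)=x^0-I. \tag{15}$$

Differentiating (15) shows that $t_0\nabla G(x^0)\to\mathrm{Id}/4$ as $m\to\infty$. We may thus fix $m$ so large that $R(x):=G(x)-(x-I)$ has a positive definite derivative at $x^0$.

Choose $0<r_0<\|x^1-x^0\|$ and $L>0$ such that, on the ball $\|x-x^0\|\le r_0$, the derivative $\nabla R(x)$ is positive definite and $\|R(x)\|\le L\|x-x^0\|$. Define

$$\chi(x):=\min\Big\{1,\ \frac1{2L}\Big(\log\frac{r_0}{\|x-x^0\|}\Big)_+\Big\},\qquad \tilde F:=F+\chi R,$$

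where $\chi(x^0):=1$ and $\chi R$ is extended by zero outside the ball.

The mapping $\chi R$ is Lipschitz, and it is continuously differentiable off two spheres. Since $\|R\|\,\|\nabla\chi\|\le1/2$, its derivative satisfies
$$\langle h,\nabla(\chi R)h\rangle\ge-\|h\|^2/2.$$
Integrating along segments, and using that $F$ is strongly monotone with modulus one, we see that $\tilde F$ is strongly monotone with modulus $1/2$. It is also locally $1/3$-Hölder.

We have $\tilde F(x^0)=F(x^0)$. All trial points in Step 2 are of the form $\xi I$ with $\xi\ge\xi_1$, so they lie outside the ball. The run from $x^0$ is therefore unchanged when $F$ is replaced by $\tilde F$. Its first line search is decided by finitely many strict inequalities. By continuity, the line search for $\tilde F$ selects $t_0$ on a neighborhood of $x^0$.

Let $U$ be the set of points $x$ in a sufficiently small open ball about $x^0$ that satisfy $\langle E,x\rangle>0$. This set is nonempty and open. On $U$ we have $\chi=1$ and $\tau<0$, so $F(x)=x-I$ and $\tilde F(x)=G(x)$. By (15), the first iteration maps every point of $U$ to $x^1$. The subsequent iterates are those of Step 2. They converge to the origin, which is not a solution because $\tilde F(0)=-I$. □

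## 6. Concluding remarks

We have shown that, for $n\ge2$, the exponent $1/3$ separates global convergence from failure for the derivative-free method of [13]. At that exponent, every locally Lipschitz merit function of $(x,F(x))$ can lose all of its descent directions. In this sense, the function $f$ and the direction $d$ tolerate the largest possible range of Hölder exponents.

All the arguments can be restricted to diagonal matrices, so the same threshold holds for the NCP in dimension at least two. Also, the analysis of Sections 3 and 4 uses only the local Lipschitz continuity of $\nabla\Psi$, the inequalities of Lemma 2.2 and a bounded level set. Theorems 4.1 and 4.2 therefore also apply to the squared Fischer–Burmeister function for monotone $F$ of the same regularity, whenever the initial level set is bounded.

Finally, the rate in Theorem 4.2 has been shown to be optimal only for $\alpha=1$. We do not know whether its exponents are optimal for $1/3<\alpha<1$.

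## References

[1] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer: New York, 2011.

[2] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter, "ε-enlargements of maximal monotone operators: Theory and applications," in M. Fukushima and L. Qi (Eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer: Dordrecht, pp. 25–43, 1999.

[3] A. Fischer, "Solution of monotone complementarity problems with locally Lipschitzian functions," Mathematical Programming, Vol. 76, pp. 513–532, 1997.

[4] C. Geiger and C. Kanzow, "On the resolution of monotone complementarity problems," Computational Optimization and Applications, Vol. 5, pp. 155–173, 1996.

[5] H. Jiang, "Unconstrained minimization approaches to nonlinear complementarity problems," Journal of Global Optimization, Vol. 9, pp. 169–181, 1996.

[6] M.H. Li, K.W. Meng and X.Q. Yang, "Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems," arXiv:2212.02759, 2022.

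[7] C.-K. Sim, J. Sun and D. Ralph, "A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer-Burmeister function," Mathematical Programming, Vol. 107, pp. 547–553, 2006.

[8] M.V. Solodov and B.F. Svaiter, "A new projection method for variational inequality problems," SIAM Journal on Control and Optimization, Vol. 37, pp. 765–776, 1999.

[9] M.A. Tawhid, "An unconstrained optimization technique for nonsmooth nonlinear complementarity problems," Journal of Inequalities in Pure and Applied Mathematics, Vol. 10, Issue 3, Article 68, 2009.

[10] P. Tseng, "Merit functions for semi-definite complementarity problems," Mathematical Programming, Vol. 83, pp. 159–185, 1998.

[11] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," Mathematical Programming Study, Vol. 3, pp. 145–173, 1975.

[12] K. Yamada, N. Yamashita and M. Fukushima, "A new derivative-free descent method for the nonlinear complementarity problem," Technical Report 98013, Department of Applied Mathematics and Physics, Kyoto University, 1998.

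[13] N. Yamashita and M. Fukushima, "A new merit function and a descent method for semidefinite complementarity problems," Technical Report 97006, Department of Applied Mathematics and Physics, Kyoto University, 1997.
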